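\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of the Min-Max Formula for Robust Portfolios
with Partial Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asset returns are often modeled as a mixture of a well understood normal
regime and a poorly understood stress regime. Shyamalkumar and Wang reduce
the resulting robust mean-variance problem to a finite-dimensional min-max
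problem, using Sion's minimax theorem and Wasserstein strong duality. We give
a one-page proof that uses only the triangle inequality and the connectedness
of an interval. The reduction is false in the generality in which it was
stated, because the ambiguity set need not be convex. We prove it for exactly
those radius functions for which it holds in every market. For all radius
functions, the same proof shows that the min-max problem solves the robust
problem over the convex hull, and gives an exact formula for the original
problem. The argument also applies to the mean-CVaR reduction.
\end{abstract}

\section{Introduction}

An insurer choosing an asset portfolio usually has ample data on ordinary
markets and very little on crises. It is then reasonable to trust the fitted
distribution of ordinary returns, while guarding against errors in both the
frequency and the shape of a crisis. This partial ambiguity model, a relative
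of the contamination model of \citet{Huber}, was studied by \citet{TY} and
applied to portfolio selection by \citet{SW}.

In mathematical terms, the return vector has distribution $(1-q)P_N+qP_S$.
The normal component $P_N$ is known, the weight $q$ lies in an interval, and
the stress component $P_S$ lies in a Wasserstein ball of radius $r(q)$.
Theorem~1 of \citet{SW}, on which their mean-variance algorithm rests,
expresses the worst-case disutility as a minimum over a scalar $a$ of a maximum
over $q$. Their proof writes the variance as a minimum over $a$, and exchanges
this minimum with the supremum over distributions by the theorem of
\citet{Sion}. It then applies the strong duality theorem of \citet{GK} and
solves the three nested optimization problems that result.

Both halves of that argument have a history. The worst-case squared error over
a Wasserstein ball was found through duality by \citet{BKM}.
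\citet[Theorem~1 and Corollary~1]{MRVW} obtained formulas of this kind from the
triangle inequality and a perturbation proportional to the residual, and we
borrow their device. Mean-variance problems over a single ball are treated by
\citet{BCZ} and \citet{JZZ}; the latter find the extremal distribution by the
Cauchy--Schwarz inequality, and a dual formula by a minimax theorem and duality.
As for the exchange, the variance envelope theorem of \citet{Walley} relates a
min-max of squared deviations to a largest variance.
\citet[Theorem~2.3 and Example~2.5]{LYZ} derive a version for convex hulls
from Sion's theorem, and show that convexity cannot be dropped. The use of
connectedness to prove minimax identities goes back to \citet{Wu}; see also
\citet{Komiya}.

Our simplification is to let one explicit family of distributions do both jobs.
These distributions attain equality in the triangle inequality, which removes
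the need for duality. Their means depend continuously on $(q,a)$, so we can
select a worst case whose mean is $a$, which removes the need for a minimax
theorem. No topology on measures and no Lagrange multiplier appears, and none of
the results cited above is assumed.

The statement itself needs a correction. Sion's theorem requires a convex
ambiguity set, and Lemma~2 of \citet{SW} applies it without this hypothesis.
\emph{As printed, for an arbitrary smooth $r$, their Theorem~1 is false.} We
prove its conclusion under a condition on $r$ that we show to be necessary, and
we prove two exact versions that need no condition. The condition holds for
constant radii, and in the setting of their exponential convergence theorem.

Section~2 contains the mean-variance results; the proof of the reduction is all
in Section~\ref{mainproof}. Section~3 treats the mean-CVaR problem in the same
way. Section~4 gives numerical counterexamples to the uncorrected statements,
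and Section~5 concludes with a comment on short sales.

\textbf{Notation:} We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$
for the Euclidean, $\ell_1$ and maximum norms, and
$\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The distances $W_2$ and $W_1$ are the infima of
$\|X-Y\|_{L^2}$ and $\E\|X-Y\|_1$ over all couplings. The set of finite mixtures
of members of $\calS$ is $\conv\calS$. A single point counts as an interval.

\section{Mean-Var Disutility Function}

Let $\Delta=\{\x\in\Real^d:\x\ge0,\ \mathbf{1}'\x=1\}$ be the set of portfolios,
let $Q=[q_0-\varepsilon,q_0+\varepsilon]\subset(0,1)$, and let
$r:Q\to[0,\infty)$ be continuous. The distributions $P_N$ and $P_{S_0}$ on
$\Real^d$ have means $\mu_N,\mu_0$ and positive definite covariance matrices
$\Sigma_N,\Sigma_0$. The ambiguity set is
\begin{equation}\label{ambiguity}
\calS=\bigcup_{q\in Q}\calS_q,\qquad
\calS_q=\{(1-q)P_N+qP_S:\ W_2(P_S,P_{S_0})\le r(q)\}.
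\end{equation}
Given $\gamma>0$, the robust portfolio problem is
\begin{equation}\tag{Opt 1}\label{opt1}
\inf_{\x\in\Delta}\ \sup_{P\in\calS}D(\x,P),\qquad
D(\x,P)=\Var_P(\x'\R)-\gamma\,\E_P(\x'\R).
\end{equation}
To state the reduction, put $\psi_a(y)=(y-a)^2-\gamma y$ and
\begin{align*}
S(\x,a)&=\sqrt{\x'\Sigma_0\x+(\x'\mu_0-a-\gamma/2)^2},\\
h(q,\x,a)&=(1-q)\,\E_{P_N}\psi_a(\x'\R)
+q\Big[\big(r(q)\|\x\|+S(\x,a)\big)^2-a\gamma-\frac{\gamma^2}{4}\Big].
\end{align*}
The min-max problem of \citet{SW} is
\begin{equation}\label{minmax}
\min_{\x\in\Delta,\ a\in I}J(\x,a),\qquad J(\x,a)=\max_{q\in Q}h(q,\x,a),
\end{equation}
with $I$ a compact interval that is the same for all portfolios. We take
\[
I=[-B,B],\qquad B=\max\big\{\|\mu_N\|_\infty,\ \|\mu_0\|_\infty+\max_Q r\big\}.
\]
Any larger interval serves equally well.

\begin{definition}
The radius function $r$ is \emph{admissible} if, for all $s,A>0$, the maximizers
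of $q\,[(r(q)+s)^2-A]$ over $q\in Q$ form an interval.
\end{definition}

Part~i of the next theorem is the conclusion of Theorem~1 of \citet{SW}.
Parts~ii and~iii describe what is true under their hypotheses alone.

\begin{Theorem}\label{main}
The following hold for every $\x\in\Delta$.
\begin{enumerate}[label=\roman*.]
\item If $r$ is admissible, or if $\calS$ is convex, then
\begin{equation}\label{identity}
\max_{P\in\calS}D(\x,P)=\min_{a\in I}\,\max_{q\in Q}h(q,\x,a).
\end{equation}
Hence \eqref{opt1} and \eqref{minmax} have the same value and the same optimal
portfolios.
\item For every $r$, \eqref{identity} holds with $\conv\calS$ in place of $\calS$.
\item For every $r$,
$\displaystyle\max_{P\in\calS}D(\x,P)=\max_{q\in Q}\,\min_{a\in I}h(q,\x,a)$.
\end{enumerate}
\end{Theorem}

No weaker condition on $r$ suffices in part~i.

\begin{Theorem}\label{sharp}
If $r$ is not admissible, then there are $\gamma>0$ and nondegenerate Gaussian
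distributions $P_N,P_{S_0}$ on $\Real$ for which the value of \eqref{opt1} is
strictly smaller than that of \eqref{minmax}, however $I$ is chosen.
\end{Theorem}

Admissibility can often be decided by the following test.

\begin{Proposition}\label{test}
If $q\,r(q)^2$ is concave on $Q$, then $r$ is admissible. If $r\in C^1(Q)$ is
admissible, then $q\,r(q)$ is concave on $Q$.
\end{Proposition}

Thus constant radii are admissible, while $r(q)=cq$ with $c>0$ is not admissible
for any $\varepsilon>0$. The exponential convergence result of
\citet[Theorem~3]{SW} assumes that $r\in C^2$, $r'(q_0)=0$, $r''(q_0)<0$, and that
$\varepsilon$ is small. In that case $r(q_0)>0$, and the second derivative of
$q\,r(q)^2$ at $q_0$ is $2q_0r(q_0)r''(q_0)<0$. So $r$ is admissible for all
sufficiently small $\varepsilon$.

\subsection{Proofs of Results}

\subsubsection{Proof of Theorem \ref{main}}\label{mainproof}

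Fix $\x$ and drop it from the arguments of $D$, $S$, $h$ and $J$. Write $Y=\x'\R$
and $t=a+\gamma/2$. Expanding the squares gives
\begin{equation}\label{square}
\E_P\psi_a(Y)=D(P)+(\E_PY-a)^2=\E_P(Y-t)^2-a\gamma-\gamma^2/4 .
\end{equation}

\emph{Step 1: the worst case for given $q$ and $a$.}
If $\R_0\sim P_{S_0}$, then $\|\x'\R_0-t\|_{L^2}=S(a)>0$. For any $\R\sim P_S$
coupled with $\R_0$, the triangle inequality gives
\[
\|\x'\R-t\|_{L^2}\le S(a)+\|\x\|\,\|\R-\R_0\|_{L^2}.
\]
Hence $\|\x'\R-t\|_{L^2}\le S(a)+r(q)\|\x\|$ whenever
$W_2(P_S,P_{S_0})\le r(q)$. This bound is attained by
\begin{equation}\label{stretch}
\R=\R_0+r(q)\,\frac{\x'\R_0-t}{S(a)}\,\frac{\x}{\|\x\|},
\end{equation}
since the displacement has $L^2$ norm $r(q)$ and multiplies $\x'\R_0-t$ by
$1+r(q)\|\x\|/S(a)$. Let $P_{q,a}\in\calS_q$ be the mixture whose stress component
is the distribution of \eqref{stretch}. By \eqref{square}, for every real $a$,
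\begin{equation}\label{bound}
D(P)\le\E_P\psi_a(Y)\le h(q,a)=\E_{P_{q,a}}\psi_a(Y)
\qquad\text{for all }P\in\calS_q .
\end{equation}
As $\E_P\psi_a(Y)$ is linear in $P$, we get $D(P)\le\E_P\psi_a(Y)\le J(a)$ for all
$P\in\conv\calS$ and all $a$. It remains to find $a\in I$ and $P$ with $D(P)=J(a)$.
By \eqref{square}, it is enough that
\begin{equation}\label{goal}
\E_P\psi_a(Y)=J(a)\qquad\text{and}\qquad \E_PY=a .
\end{equation}

\emph{Step 2: matching the mean.}
The mean of $Y$ under $P_{q,a}$ is
\[
m(q,a)=(1-q)\,\x'\mu_N+q\Big(\x'\mu_0+r(q)\|\x\|\,\frac{\x'\mu_0-t}{S(a)}\Big).
\]
It is continuous, and it lies in $I$ because $|\x'\mu_0-t|\le S(a)$ and
$\x\in\Delta$. Let $Q(a)$ be the set of maximizers of $h(\cdot,a)$ on $Q$, and let
\[
I_\pm=\{a\in I:\ \pm(m(q,a)-a)\ge0\text{ for some }q\in Q(a)\}.
\]
These two sets cover $I$, with $-B\in I_+$ and $B\in I_-$. They are closed, since
$Q$ is compact and $h,m$ are continuous. As $I$ is connected, they share a point
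$a$. Thus there are $q_-,q_+\in Q(a)$ with
\[
m(q_-,a)\le a\le m(q_+,a).
\]
Some mixture of $P_{q_-,a}$ and $P_{q_+,a}$ therefore has $\E_PY=a$, and it
satisfies \eqref{goal}. This proves~ii, and also~i when $\calS$ is convex.

Now let $r$ be admissible. Up to a term free of $q$, the function $h(q,a)$ equals
$\|\x\|^2q\,[(r(q)+s)^2-A]$, where $s=S(a)/\|\x\|>0$ and
$A=\E_{P_N}(Y-t)^2/\|\x\|^2>0$. So $Q(a)$ is an interval, and the intermediate
value theorem gives $q\in Q(a)$ with $m(q,a)=a$. Then $P_{q,a}\in\calS$ satisfies
\eqref{goal}, which proves~i.

Finally, apply~i with $Q$ replaced by a single point $q$ and $I$ unchanged. This
gives $\max_{\calS_q}D=\min_{a\in I}h(q,a)$. The right side is continuous in $q$,
and maximizing it proves~iii. \qed

\begin{Remark}
The balls in \eqref{ambiguity} are closed, as in the duality theorem used by
\citet{SW}; their introduction defines open balls. When $r>0$, so that the open
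balls are nonempty, the suprema are the same. To see this, multiply the
displacement in \eqref{stretch} by $\theta<1$ and let $\theta\uparrow1$. The same
comment applies to Section~3.
\end{Remark}

\subsubsection{Proof of Theorem \ref{sharp}}

Choose $s,A>0$ and $q_1<\bar q<q_2$ in $Q$ such that $q_1$ and $q_2$ maximize
$g(q)=q\,[(r(q)+s)^2-A]$, while $\bar q$ does not. Let $d=1$, $b=\sqrt{A/2}$, and
\[
P_N=N(-b,b^2),\qquad P_{S_0}=N(0,s^2),\qquad \gamma=2b(1-\bar q).
\]
With $t=a+\gamma/2$ as before,
\[
h(q,a)=(1-q)\big(b^2+(b+t)^2\big)+q\Big(r(q)+\sqrt{s^2+t^2}\Big)^2
-a\gamma-\gamma^2/4 .
\]
This is convex in $a$, and at $\bar a=-\gamma/2$ we have
\[
h(q,\bar a)=g(q)+A+\gamma^2/4,\qquad
\frac{\partial h}{\partial a}(q,\bar a)=2b(\bar q-q).
\]
So $h(q_1,\cdot)$ and $h(q_2,\cdot)$ both equal $J(\bar a)$ at $\bar a$, where
their slopes have opposite signs. By convexity, $J(a)\ge J(\bar a)$ for all real
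$a$.

On the other hand, $\inf_{a\in\Real}h(q,a)<J(\bar a)$ for every $q\in Q$. For
$q\ne\bar q$ this holds because the slope at $\bar a$ is nonzero, and for
$q=\bar q$ because $\bar q$ does not maximize $g$. By Theorem~\ref{main}~iii, the
maximum of $D$ over $\calS$ is attained in some $\calS_q$. By \eqref{bound}, it is
smaller than $J(\bar a)$. \qed

\subsubsection{Proof of Proposition \ref{test}}

Let $f(q)=q(r(q)+s)^2=q\,r(q)^2+2s\,q\,r(q)+s^2q$. If $q\,r(q)^2$ is concave, so is
$q\,r(q)$, being the geometric mean of the nonnegative concave functions $q$ and
$q\,r(q)^2$. Then $f(q)-Aq$ is concave, and its maximizers form an interval.

Suppose that $r\in C^1(Q)$ and $q\,r(q)$ is not concave. For large $s$, the function
$f$ is strictly increasing and not concave. Take a maximal interval $(q_1,q_2)$ on
which $f$ lies strictly below its least concave majorant. The majorant is affine
there and meets $f$ at $q_1$ and $q_2$, so its slope $A$ is positive. Then $q_1$
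and $q_2$ maximize $f(q)-Aq$, and the points between them do not. \qed

\section{Mean-CVaR Disutility Function}

In this section $W_1$ replaces $W_2$ in \eqref{ambiguity}, and $P_N,P_{S_0}$ need
only have finite first moments. We reuse the letters $D,h,J,I,B$. Fix $p\in(0,1)$
and $\rho>0$, and put $L=-\x'\R$, $k=1+\rho/(1-p)$ and
\[
\phi_\tau(y)=\rho\tau+y+(k-1)(y-\tau)^+ .
\]
With CVaR defined as in \citet{RU}, the disutility is
\[
D(\x,P)=\E_PL+\rho\,\mathrm{CVaR}_p(L)=\min_{\tau\in\Real}\E_P\phi_\tau(L).
\]
Let $P_q=(1-q)P_N+qP_{S_0}$, and define
\[
h(q,\x,\tau)=\E_{P_q}\phi_\tau(L)+k\,q\,r(q)\|\x\|_\infty,\qquad
J(\x,\tau)=\max_{q\in Q}h(q,\x,\tau).
\]
This $J$ is the objective in Theorem~5 of \citet{SW}. It is convex, as a maximum of
convex functions. We take
\[
I=\Big[-\frac Bp,\ \frac B{1-p}\Big],\qquad
B=\max\big\{\E_{P_N}\|\R\|_1,\ \E_{P_{S_0}}\|\R\|_1+\max_Qr\big\}.
\]
Their Theorem~5 also needs an added hypothesis, as Section~4 shows.

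\begin{Theorem}\label{cvar}
With these definitions, and with suprema in place of maxima over $P$, parts~ii
and~iii of Theorem~\ref{main} hold for every $r$. The conclusion of part~i holds if
$q\,r(q)$ is concave on $Q$ or if $\calS$ is convex.
\end{Theorem}

\subsection{Proof of Theorem \ref{cvar}}

Fix $\x$. The left and right derivatives of $\E_P\phi_\tau(L)$ in $\tau$ are
$(k-1)(P(L<\tau)-p)$ and $(k-1)(P(L\le\tau)-p)$. Its minimizers are therefore the
$p$-quantiles of $L$, that is, the solutions of $P(L<\tau)\le p\le P(L\le\tau)$. For
$P\in\conv\calS$ we have $\E_P|L|\le B$, so these quantiles lie in $I$ by Markov's
inequality.

\emph{Step 1: the worst case for given $q$.}
The map $\R\mapsto\phi_\tau(-\x'\R)$ is $k\|\x\|_\infty$-Lipschitz for
$\|\cdot\|_1$. Hence $\E_P\phi_\tau(L)\le h(q,\tau)$ on $\calS_q$, and
$D(P)\le J(\tau)$ on $\conv\calS$, for every $\tau$. To approach this bound we move
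a small mass a long way, as in \citet{MK}. Choose $i$ with $x_i=\|\x\|_\infty$.
With probability $\delta\in(0,1)$, independently of $\R_0\sim P_{S_0}$, subtract
$r(q)/\delta$ from the $i$th coordinate of $\R_0$. Let $P_q^\delta\in\calS_q$ be
the mixture with this stress component. Since
$\phi_\tau(y+c)\ge\phi_\tau(y)+kc-(k-1)|y-\tau|$, there is a constant $C$ such that
\begin{equation}\label{approx}
\E_{P_q^\delta}\phi_\tau(L)\ge h(q,\tau)-C\delta
\qquad\text{for all }q\in Q,\ \tau\in I,\ \delta\in(0,1).
\end{equation}

\emph{Step 2: matching the quantile.}
Let $Q(\tau)$ be the set of maximizers of $h(\cdot,\tau)$. Let $I_+$ and $I_-$
consist of the $\tau\in I$ for which some $q\in Q(\tau)$ satisfies
$P_q(L<\tau)\le p$ and $P_q(L\le\tau)\ge p$, respectively. These sets cover $I$, and
each contains an endpoint. They are closed, because $Q$ is compact and the two
probabilities are respectively lower and upper semicontinuous in $(q,\tau)$. So
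there are $\tau\in I$ and $q_\pm\in Q(\tau)$ with
\[
P_{q_+}(L<\tau)\le p\le P_{q_-}(L\le\tau).
\]
Then $\tau$ is a $p$-quantile under $P_q$ for some $q=\lambda q_++(1-\lambda)q_-$
with $\lambda\in[0,1]$. Indeed, take $\lambda=1$ if $P_{q_+}(L\le\tau)\ge p$, and
otherwise solve $P_q(L\le\tau)=p$.

Thus $\tau$ minimizes $h(q,\cdot)$. It also minimizes
$\lambda h(q_+,\cdot)+(1-\lambda)h(q_-,\cdot)$, which differs from $h(q,\cdot)$ by a
constant and equals $J(\tau)$ at $\tau$. By \eqref{approx},
\[
D\big(\lambda P_{q_+}^\delta+(1-\lambda)P_{q_-}^\delta\big)\ge J(\tau)-C\delta .
\]
Letting $\delta\downarrow0$ proves~ii, and~i for convex $\calS$. If $q\,r(q)$ is
concave, so is $h(\cdot,\tau)$. Then $q\in Q(\tau)$ and
$D(P_q^\delta)\ge J(\tau)-C\delta$, which proves~i. Part~iii again follows from the
case of a single weight. \qed

\section{Numerical Examples}

Both examples use $Q=[1/4,3/4]$ and satisfy all the hypotheses of the corresponding
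theorem of \citet{SW}.

\subsection{Mean-Var Disutility}

Theorem~\ref{sharp} separates the two optimal values. The optimal portfolios can
differ as well. Take $d=2$, $\gamma=4$, $r(q)=4\sqrt2\,q$ and
\[
\mu_N=(-2,-2)',\quad \mu_0=(2,2)',\quad
\Sigma_N=\diag(17/2,\,31/2),\quad \Sigma_0=\diag(3,1).
\]
Writing $\x=\frac12(1+u,1-u)'$ with $|u|\le1$, we have
\begin{multline*}
h(q,u,a)=(1-q)\big[6-\tfrac72u+6u^2+(a+4)^2\big]\\
+q\Big(4q\sqrt{1+u^2}+\sqrt{1+u+u^2+a^2}\Big)^2-4a-4 .
\end{multline*}
This is convex in $q$ and strictly convex in $(u,a)$. At $(u,a)=(0,0)$, the weights
$q=1/4$ and $q=3/4$ both give the value $13.5$, with the opposite gradients
$(-17/8,2)$ and $(17/8,-2)$. Hence the unique optimal portfolio for \eqref{minmax}
is $u=0$.

Let $F(u)$ be the worst-case disutility over $\calS$. Theorem~\ref{main}~iii with
$q=3/4$, and the inequality $\sqrt{1+a^2}\ge(24+7a)/25$, give
\[
F(0)\ge\min_a\big(9-2a+a^2+\tfrac92\sqrt{1+a^2}\big)\ge13.32-0.37^2>13.18 .
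\]
At $u=-0.1$, use $a=-0.5$ for $q\in[1/4,1/2]$ and $a=0.3$ for $q\in[1/2,3/4]$. To
three decimals, the values of $h$ at the ends of these two intervals are $13.079$,
$12.095$ and $11.780$, $13.115$. Convexity in $q$ gives $F(-0.1)<13.12<F(0)$. So the
solution of \eqref{minmax} does not solve \eqref{opt1}.

\subsection{Mean-CVaR Disutility}

Take $d=1$, $p=1/2$, $\rho=1$ and $r(q)=q$. Let $P_N$ and $P_{S_0}$ be the point
masses at $-2$ and $0$. Each $h(q,\cdot)$ decreases on $(-\infty,0]$ and increases
on $[2,\infty)$, and on $[0,2]$
\[
h(q,\tau)=(2q-1)\tau+6(1-q)+3q^2 .
\]
The min-max value is $63/16$, attained at $\tau=3/2$. By Theorem~\ref{cvar}, the
worst-case disutility is the max-min value, which is $60/16$, attained at $q=1/2$.

\section{Conclusion}

The mean-variance reduction follows from stretching the stress distribution in the
direction of the portfolio and choosing $a$ to be the mean that results. The
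min-max problem always describes the convex hull of the ambiguity set, so its value
is always a valid upper bound. It describes the set itself in every market exactly
when the radius function is admissible.

Short sales require no further argument. The proof of Theorem~\ref{main} uses
$\x\in\Delta$ only to ensure that $\x\ne0$ and that $|m(q,a)|\le B$. For any
$\x\ne0$ we may take $B=\max\{|\x'\mu_N|,\ |\x'\mu_0|+\|\x\|\max_Qr\}$. Since
\eqref{bound} holds for all real $a$, the three identities of Theorem~\ref{main}
hold on the whole hyperplane $\mathbf{1}'\x=1$ with $I=\Real$.

\end{document}
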